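# Short Proofs for Strategic Decision-Focused Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a prediction is used to choose a strategy in a game, a small error can change the opponent's response. The main theorem of Handina, Diao, Wierman and Mazumdar quantifies this effect. In a class of $N\times N$ games, a uniformly random strategy lies within $c/N$ of another best-response region with probability at least $1-(1-c\sqrt2/N)^{N-1}$. We prove this theorem, with the same constant, in one paragraph. The proof recasts a packing argument of Mirzakhani and Vondrák as a statement about $N$ mutually exclusive events, and removes its separating set and its connectedness step. It also leads to the smallest margin under which the bound holds. Finally, we reprove the other theorem of Handina et al., a regret guarantee for successive elimination, with one use of Markov's inequality in place of the concentration analysis.

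## 1 Introduction

Predictions are often inputs to decisions that other agents observe and respond to. Handina, Diao, Wierman and Mazumdar [1] call the resulting problem *strategic decision-focused learning* (SDFL). A leader predicts an exogenous state and commits to a strategy, and a follower who knows the state responds. Their main structural result, the volatility theorem [1, Theorem 3.7], shows that a constant fraction of the leader's strategies lie very close to a strategy that draws a different response.

The existing proof works with the boundaries between best-response regions. It forms their union, deletes a neighborhood of that union from every region, and translates the remainders into a smaller simplex. A connectedness argument then shows that the translates do not overlap. The theorem itself only compares responses at nearby strategies, which suggests the following question:

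> *Can the volatility bound be proved without ever locating a boundary?*

It can. We draw one random strategy and move it slightly toward each of the $N$ pure strategies. At most one of the resulting points can lie deep inside the region it was moved toward, and the bound follows by adding probabilities.

**Our contributions:**

**(C1) A one-paragraph proof of the volatility theorem.** We prove [1, Theorem 3.7] at full strength (Theorem 3.2). The proof uses only the scaling of volume under a dilation and the midpoint of two strategies. Remark 3.3 says which parts are inherited and which steps are removed.

**(C2) The exact dependence on the margin.** A small addition to the same proof, together with two examples, gives the optimal bound for every radius and every margin below $1/N$ (Proposition 3.4). This is not needed for (C1).

**(C3) A first-moment proof of the regret theorem.** We prove [1, Theorem 4.1] for the same algorithm (Theorem 4.1), without Hoeffding's inequality, a union bound, or a separate analysis of bias.

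The proofs are in Appendix A. None of them relies on a result of [1] or [2].

### 1.1 Related work

The closest work is that of Mirzakhani and Vondrák [2]. They show that the Voronoi partition has the least boundary area among Sperner-admissible partitions of a regular simplex. The proof in [1] adapts the shrink-and-shift argument of [2, Lemma 3], and we know of no other proof of the volatility bound. Our proof also descends from that argument. In particular, the shift of size $\sqrt2\,\delta$ and the use of a midpoint are due to [2]. A discrete version of the problem was posed by Ene and Vondrák [3] and solved in [2], and Jojić and Papaz [4] study related hypergraphs. The hypothesis of the volatility theorem is a quantitative form of the total bandwagon property of Kandori and Rob [5], under which best responses to a mixed strategy lie in its support.

**Selecting among learning algorithms:** Successive elimination is due to Even-Dar, Mannor and Mansour [6]. The analysis in [1] follows their use of Hoeffding's inequality and adds control of a vanishing bias. We use instead that the hypothesis of [1] bounds *absolute* errors, so it already controls fluctuations as well as bias.

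## 2 Problem Formulation

### 2.1 Best-Response Regions

Consider a bimatrix game in which both players have action set $[N]=\{1,\dots,N\}$, with $N\ge2$. The leader's mixed strategies form the simplex
$$\Delta=\Big\{x\in\mathbb R_{\ge0}^N:\ \sum_i x_i=1\Big\},$$
with vertices $e_1,\dots,e_N$. All norms are Euclidean. The following two definitions are those of [1].

**Definition 2.1.** The *best-response region* $R_b$ is the set of $x\in\Delta$ to which the follower's action $b$ is a best response.

**Definition 2.2.** A strategy $x\in R_b$ is *$\delta$-regional* if $\|x-y\|\le\delta$ for some $y\in R_j$ with $j\ne b$.

We work with the complementary sets
$$K_b=\{x\in\Delta:\ b\text{ is the only best response to every }y\in\Delta\text{ with }\|x-y\|\le\delta\}.$$
By definition, the strategies that are not $\delta$-regional form the disjoint union of $K_1,\dots,K_N$. Each $K_b$ is measurable, since it consists of the points at distance greater than $\delta$ from the compact set $\bigcup_{j\ne b}R_j$.

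**Illustrative example.** Let $N=2$, and let the follower prefer action 1 when $x_1>p$ and action 2 when $x_1<p$. Put $t=\sqrt2\,\delta$ and assume $t<1$. Then $K_1=\{x_1>p+t/2\}$ and $K_2=\{x_1<p-t/2\}$. The first coordinates of $(1-t)x+te_1$ and $(1-t)x+te_2$ differ by exactly $t$. So the first point cannot be in $K_1$ while the second is in $K_2$. This exclusion holds in every dimension.

### 2.2 Finite State Spaces

For the regret theorem, let $\mathcal S$ be a finite set of states, and evaluate all utilities at the true state. Utilities lie in $[0,1]$. Let $r^s$ be the learner's utility at the equilibrium associated with the prediction $s$, and put $r^*=\max_s r^s$. We call $s$ *optimal* if $r^s=r^*$.

A fresh run of a base algorithm $\mathcal{ALG}(s)$ for $n$ rounds produces utilities $X_1,\dots,X_n$. The *error* of the run is $\sum_{\tau\le n}|X_\tau-r^s|$. Let $g(n)$ be its expected error, summed over $s\in\mathcal S$. The hypothesis of [1, Theorem 4.1], applied at the true state, says that $g(n)=o(n)$.

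## 3 Volatility of Best Responses in Games

We say that a game has *margin* $m$ if $x_b\ge m$ for every $b$ and every $x\in R_b$.

**Assumption 3.1.** For each $N\ge2$, the $N\times N$ game $G_N$ has margin $2\delta_N$.

This is condition (2) of [1, Assumption 3.6]. We do not need condition (1), which asks that every region be nonempty.

**Theorem 3.2** ([1, Theorem 3.7]). *Let $c\in(0,\frac12]$, and let Assumption 3.1 hold with $\delta_N=c/N$. If $\alpha$ is a uniformly random leader strategy in $G_N$, then*
$$\mathbb P(\alpha\text{ is }\delta_N\text{-regional})\ \ge\ 1-\Big(1-\frac{c\sqrt2}{N}\Big)^{N-1}.$$

The proof takes $t=\sqrt2\,\delta_N$ and $Z_b=(1-t)\alpha+te_b$, and shows that
$$\mathbb P(\alpha\text{ is not }\delta_N\text{-regional})=(1-t)^{N-1}\;\mathbb P(Z_b\in K_b\text{ for some }b).$$
The theorem is then the statement that the last probability is at most one.

**Remark 3.3.** The event $Z_b\in K_b$ says that $(1-t)\alpha\in K_b-te_b$, so the underlying geometry is the packing of [2]. The proofs in [1, 2] reach that packing through the separating set $S=\bigcup_{b\ne j}(R_b\cap R_j)$. They construct a neighborhood of $S$, the trimmed regions, and their translates. To prove disjointness, they choose a region containing a midpoint and an endpoint with a different label. They then use closedness of the regions and connectedness of a segment to find a point of $S$ between the two. In [1], the neighborhood of $S$ must also be related to the regional strategies.

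Our proof has no separating set, no search along a segment, and no second notion of closeness to a boundary. The midpoint contradicts the definition of $K_b$ directly.

The same computation shows how much margin is really needed.

**Proposition 3.4.** *Let $N\ge2$, $\delta>0$ and $0<m<1/N$. Put*
$$\kappa=\sqrt{1-1/N},\qquad t=\min\{1,\ \sqrt2\,\delta,\ m+\kappa\delta\}.$$
*For $\alpha$ uniform on $\Delta$, the infimum of $\mathbb P(\alpha\text{ is }\delta\text{-regional})$ over $N\times N$ games with margin $m$ equals $1-(1-t)^{N-1}$.*

Thus Theorem 3.2 remains true when the margin $2\delta_N$ is lowered to $(\sqrt2-\kappa)\delta_N$, which is about $0.414\,\delta_N$ for large $N$. It fails for every smaller margin.

## 4 End to End Predictions with Finite State Spaces

We analyze the algorithm $\mathcal{ALG}'$ specified in the proof of [1, Theorem 4.1]. Fix a horizon $T$ and a constant $c_0>4$. Initially all states survive. In epoch $k=1,2,\dots$, the algorithm does the following.

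1. For each surviving state $s$, it makes a fresh run of $\mathcal{ALG}(s)$ of length $k$ and records the average utility. Let $\hat p_k^s$ be the mean of the $k$ averages recorded for $s$ so far.
2. It eliminates each state $s$ for which some state $s'$ in this epoch satisfies
$$\hat p_k^{s'}-\hat p_k^s\ge2a_k,\qquad\text{where } a_k=\sqrt{\frac{\ln(c_0|\mathcal S|k^2T)}{k}}.$$

Once a single state remains, it receives one fresh run for the remaining rounds. A run that would pass the horizon is shortened to end there.

**Theorem 4.1** ([1, Theorem 4.1]). *If $g(n)=o(n)$, then the utilities $X_1,\dots,X_T$ obtained by $\mathcal{ALG}'$ satisfy*
$$\mathbb E\sum_{\tau=1}^T|X_\tau-r^*|=o(T).$$

The reason is that eliminating an optimal state requires the recorded averages to accumulate an absolute error of at least $\ln T$. The selection takes only $O(\ln T)$ epochs, and the expected accumulated error over those epochs is $o(\ln T)$.

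## 5 Conclusion

Both theorems of [1] have short elementary proofs. The volatility bound is a sum of probabilities of exclusive events, and the regret bound is a first-moment estimate. Proposition 3.4 also shows that no better volatility bound follows from the margin alone. Stronger conclusions, including conclusions about the leader's utility, require further information about the payoffs.

## Appendix

### Limitations

Our proof of Theorem 3.2 simplifies the argument of [1, 2] and keeps its geometric idea. Our proof of Theorem 4.1 uses the fact that, as in [1], the algorithm observes the same utilities that appear in the hypothesis. It does not cover additional observation noise.

### A Proofs of Theoretical Results

**Restatement of Theorem 3.2.** *Let $\delta=c/N$ with $c\in(0,\frac12]$. In an $N\times N$ game with margin $2\delta$, a uniform $\alpha\in\Delta$ fails to be $\delta$-regional with probability at most $(1-\sqrt2\,\delta)^{N-1}$.*

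*Proof.* Put $t=\sqrt2\,\delta<1$ and $Z_b=(1-t)\alpha+te_b$. The point $Z_b$ is uniform on $\{x\in\Delta:x_b\ge t\}$. This set is a copy of $\Delta$ scaled by $1-t$, and it contains $K_b$ by the margin condition. Hence
$$\mathbb P(\alpha\text{ is not }\delta\text{-regional})=\sum_b\mathbb P(\alpha\in K_b)=(1-t)^{N-1}\sum_b\mathbb P(Z_b\in K_b).\tag{1}$$
For $b\ne j$ we have $\|Z_b-Z_j\|=\sqrt2\,t=2\delta$, so the midpoint of $Z_b$ and $Z_j$ is a strategy within $\delta$ of both. If $Z_b\in K_b$ and $Z_j\in K_j$, its only best response would be both $b$ and $j$. The events $\{Z_b\in K_b\}$ are therefore mutually exclusive, and the last sum in (1) is at most $1$. ∎

**Restatement of Proposition 3.4.** *Let $\delta>0$, $0<m<1/N$, $\kappa=\sqrt{1-1/N}$ and $t=\min\{1,\sqrt2\,\delta,m+\kappa\delta\}$. Over $N\times N$ games with margin $m$, the supremum of $\mathbb P(\alpha\text{ is not }\delta\text{-regional})$ is $(1-t)^{N-1}$.*

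*Proof.* **The bound.** Let $x\in K_b$. Remove mass $h=\min\{x_b,\kappa\delta\}$ from coordinate $b$ and spread it equally over the other coordinates. This moves $x$ by $h/\kappa\le\delta$, so the new strategy lies in $R_b$. Hence $x_b-h\ge m>0$, which forces $h=\kappa\delta$ and $x_b\ge m+\kappa\delta\ge t$.

If $t=1$, each $K_b$ is therefore a null set. If $t<1$, identity (1) holds for this value of $t$. Its events are still exclusive, because $\|Z_b-Z_j\|=\sqrt2\,t\le2\delta$.

**Sharpness when $t=1$ or $t=\sqrt2\,\delta$.** We use the Voronoi partition, as in [2]. Give the follower payoff $x_b$ for action $b$ against $x$. This game has margin $1/N>m$, which settles the case $t=1$.

Let $t=\sqrt2\,\delta<1$. Almost surely $\alpha$ has a unique largest coordinate $b$. Coordinate $b$ of $Z_b$ then exceeds every other coordinate by more than $\sqrt2\,\delta$. A move of length at most $\delta$ changes the difference of two coordinates by at most $\sqrt2\,\delta$, so $Z_b\in K_b$. The last sum in (1) thus equals $1$.

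**Sharpness when $t=m+\kappa\delta<1$.** We use a game modeled on the first-choice labeling of [2, 3]. Take $0<\varepsilon<\min\{1/N-m,\,1-t\}$. Give the follower payoff $x_1-m$ for action $1$ and payoff $\varepsilon x_j$ for each action $j\ge2$. These functions are affine on $\Delta$, so they come from a payoff matrix.

On $R_1$ we have $x_1\ge m$. On $R_j$ with $j\ge2$, we have $x_1\le m+\varepsilon<1/N$, and $x_j$ is the largest of the other coordinates. Hence $x_j>1/N>m$, and the game has margin $m$.

For $x,y\in\Delta$,
$$|x_1-y_1|=\big|\langle x-y,\ e_1-\tfrac1N\mathbf 1\rangle\big|\le\kappa\|x-y\|.$$
If $x_1>t+\varepsilon$, every strategy $y$ within $\delta$ of $x$ therefore has $y_1-m>\varepsilon$, so $x\in K_1$. This gives $\mathbb P(\alpha\in K_1)\ge(1-t-\varepsilon)^{N-1}$. Let $\varepsilon\to0$. ∎

**Restatement of Theorem 4.1.** *If $g(n)=o(n)$, then $\mathcal{ALG}'$ satisfies $\mathbb E\sum_{\tau\le T}|X_\tau-r^*|=o(T)$.*

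*Proof.* By the triangle inequality, the sum is at most the total error of all runs plus the number of rounds spent on suboptimal states.

**Step 1: The total error.** For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with $g(n)\le\varepsilon n+C_\varepsilon$ for all $n$. A complete epoch $k$ takes at least $k$ rounds, so there are $O(\sqrt T)$ runs. Each run is fresh, and its state and length are determined before it starts. The expected total error is therefore at most $\varepsilon T+C_\varepsilon\,O(\sqrt T)$. Since $\varepsilon$ is arbitrary, it is $o(T)$.

**Step 2: The suboptimal rounds.** We may assume that some state is suboptimal. Let $\gamma\in(0,1]$ be the smallest positive value of $r^*-r^s$, and put $L=\lceil16\gamma^{-2}\ln T\rceil$. The first $L$ epochs take at most $|\mathcal S|L^2=o(T)$ rounds, so for large $T$ they fit within the horizon.

Divide the error of each run in these epochs by its length, and let $W$ be the sum of the results. The final run on a lone survivor is not included. Then
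$$\mathbb EW\le\sum_{k\le L}\frac{g(k)}k=o(L)=o(\ln T),$$
so $\mathbb P(W\ge\ln T)=o(1)$ by Markov's inequality.

Suppose that $W<\ln T$. For distinct states $s,s'$ in an epoch $k\le L$, the triangle inequality gives
$$\big|(\hat p_k^{s'}-\hat p_k^s)-(r^{s'}-r^s)\big|\le\frac Wk<a_k^2.\tag{2}$$
If $s'$ eliminates $s$ in this epoch, then $2a_k\le1$, and (2) gives $r^{s'}-r^s>2a_k-a_k^2>0$. So no optimal state is eliminated in these epochs. In particular, a lone survivor is optimal.

If epoch $L$ is reached, (2) shows that each remaining suboptimal state trails an optimal one by more than $\gamma-a_L^2$. Since $a_L\to\gamma/4$ as $T\to\infty$, this exceeds $2a_L$ for large $T$, and all such states are eliminated.

The expected number of suboptimal rounds is thus at most $|\mathcal S|L^2+T\,\mathbb P(W\ge\ln T)=o(T)$. ∎
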